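# Cells versus Switchings in the Satisficing Stabilization of Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper bounds the discontinuities of sampled feedback laws which make a prescribed function decrease once per period, as in the satisficing method of Michalska and Torres-Torriti. Such a law uses $s$ constant pieces per period and is continuous in the sampled state on each of $c$ cells. The systems are nonholonomic, with $q$ constraints, and are controlled through velocities (no drift) or accelerations (with drift). The laws are local, and the prescribed function has a nondegenerate minimum.

When brackets of length at most two span, the pairs $(c,s)$ which permit a quadratic decrease with square-root gain are determined for every system. With drift they are given by $c\lfloor s/2-1\rfloor\ge r$, where $r$ is a topological invariant whose largest value is exactly $\lfloor(\sqrt{8q+1}-1)/2\rfloor$. For brackets of length at most $k$ and $s\ge4k^2$, the worst-case threshold for $cs$ is $q^{1-1/k}$, up to factors depending only on $k$. For the rigid body which illustrates the satisficing method, four pieces are necessary and sufficient for a quadratic decrease with controls that tend to zero with the state.

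*Keywords:* Systems with drift; Sampled feedback; Discontinuous feedback; Nilpotent Lie groups; Schwarz genus.

## 1 Introduction

The paper concerns the amount of discontinuity needed to stabilize a system

$$\dot x=f_0(x)+\sum_{i=1}^m f_i(x)u_i \tag{1}$$

by periodic decrease of a Lyapunov type function $V$ chosen in advance. Michalska and Torres-Torriti [1] seek such a decrease by solving, at every sampling instant, a satisficing problem for a control with $s$ constant pieces. They suggest two improvements. One is to use the freedom in that problem to reduce the number of switchings. The other is to solve it off-line on finitely many cells of the state space. It is shown here that the two improvements compete, and the rate of exchange is computed.

Earlier designs lie at two extremes. Brockett's condition [2] rules out continuous static feedback for nonholonomic systems, but time dependence restores continuity [3]. Sampled laws which are continuous in the state appear in [4], and the oscillating laws of [5,6] assign separate frequencies to the brackets of a basis. At the other extreme, the laws of [7] use few pieces and select one bracket discontinuously. Either approach provides for the missing directions one at a time.

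Counting domains of continuity by cohomology goes back to Schwarz [8]. The idea was applied to algorithms by Smale [9] and to motion planning by Farber [10]. Baryshnikov [11] bounds the discontinuities of stabilizing feedback through the topology of the state space. In the present problem the state space is a small ball, and the obstruction comes from the limit on $s$.

The contributions are the following. They concern systems with $q$ nonholonomic constraints whose brackets of length at most $k$ span.

- For $k=2$, the numbers of cells and pieces which permit a quadratic decrease of $V$ with square-root gain are characterized for each system. The gain restriction is unnecessary on Carnot groups. The worst case is computed for every $m$ and $q$ (Theorem 1).
- For each $k$ and $s\ge4k^2$, the worst-case threshold for the product of the two numbers has order $q^{1-1/k}$ (Theorem 2). Providing for the directions one at a time is thus wasteful for large $q$.
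- For $k=2$, the worst case is also computed when any strict decrease is accepted and the controls are unrestricted. With drift, $V$ is then assumed even in the velocity (Theorem 3).
- The rigid body of [1], simulated there with six pieces, needs exactly four for a quadratic decrease with controls tending to zero. One cell then suffices (Theorem 4).

The systems with drift which give the worst-case lower bounds satisfy the standing hypotheses of [1]. The upper bounds are local, and they are not claimed for an arbitrary drift. Several constructions perturb a closed path, an idea due to Coron [3] and Sontag [12].

## 2 Problem Definition and Assumptions

**Problem Definition.** *Find the pairs $(c,s)$ for which a law with $c$ cells and $s$ pieces can decrease $V$ periodically near the origin.*

Let $g_1,\dots,g_m$ be smooth vector fields on $\mathbb R^d$, and write $g(a)=\sum a_ig_i$ for $a\in\mathbb R^m$. Two systems of the form (1) are considered:

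$$\Sigma_0:\ \dot y=g(u)(y),\qquad\qquad \Sigma_1:\ \dot y=g(v)(y),\quad \dot v=u .$$

The state $x\in\mathbb R^n$ of $\Sigma_\nu$ is $y$ if $\nu=0$ and $(y,v)$ if $\nu=1$. The system $\Sigma_1$ has drift and is the usual model of a nonholonomic mechanical system [13]. The following hypotheses hold throughout.

**H1.** The $g_i(0)$ are independent, $q=d-m\ge1$, and the brackets of length at most $k$ span $\mathbb R^d$ at $0$.

**H2.** As in [1], $V$ is $C^2$, $V(0)=0$, $\|\nabla V(x)\|\ge\zeta\|x\|$ for some $\zeta>0$, and $V(x)\ge\alpha(\|x\|)$ for a continuous, strictly increasing $\alpha$ with $\alpha(0)=0$.

By H2, the Hessian of $V$ at $0$ is positive definite. Near $0$, therefore, $V$ is convex and comparable to $\|x\|^2$, and $\nabla V$ is a diffeomorphism.

Fix a period $T>0$. For $U\in(\mathbb R^m)^s$, let $\Phi(x,U)$ be the state reached from $x$ when the $s$ entries of $U$ are applied on consecutive intervals of length $T/s$. A *law with $s$ pieces* is a map $\kappa$ from a ball $B$ centred at $0$ into $(\mathbb R^m)^s$, with $\kappa(0)=0$. Put $x^+=\Phi(x,\kappa(x))$.

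The law is *decreasing* if $V(x^+)<V(x)$ for $x\ne0$. It is *satisficing* if $\kappa(x)\to0$ as $x\to0$ and, for some $\eta>0$,

$$V(x^+)-V(x)\le-\eta\|x\|^2\qquad(x\in B). \tag{2}$$

This is the inequality which the satisficing problem is meant to secure [1, Section 4]. A satisficing law makes the origin locally asymptotically stable, including the motion between samples. A law has *square-root gain* if $\kappa(x)=O(\|x\|^{1/2})$.

A law *has $c$ cells* if $B\setminus\{0\}$ is a union of $c$ sets, on each of which the restriction of $\kappa$ is continuous. The lower bounds allow arbitrary sets. The constructions use continuous formulas on $c$ compact sets covering $B$, with ties resolved by index.

The results involve the integers

$$\sigma=s-\nu,\qquad \ell=\max\Big\{0,\Big\lfloor\frac{\sigma-1}2\Big\rfloor\Big\},\qquad p=p(q)=\Big\lfloor\frac{\sqrt{8q+1}-1}2\Big\rfloor .$$

Thus $p$ is the largest integer with $p(p+1)/2\le q$. After rescaling $t$, $u$ and $v$, it may be assumed that $T=s$.

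A *Carnot system* is one in which the $g_i$ are the left-invariant fields given by a basis of the first layer of a stratified nilpotent Lie algebra, in exponential coordinates.

**Remark 1.** A Carnot system $\Sigma_1$ satisfies the hypotheses of [1]. Its fields are polynomial, complete and independent. Give $v$ weight $1$ and the $j$-th layer weight $2j$. Then $f_0,\dots,f_m$ all lower weight by one, so they generate a nilpotent algebra. This algebra contains the $g_i$, and $f_0(0)=0$, so its dimension exceeds $n$. Finally, any two states can be joined in an arbitrarily short time: brake, follow a broken horizontal path supplied by Chow's theorem, stopping at each corner, and accelerate.

## 3 Basic Facts and Preliminary Results

The *profile* of a control is the function $v(t)$ on $[0,T]$, where $v=u$ if $\nu=0$. Its integral and area are

$$w=\int_0^Tv\,dt,\qquad A=\frac12\iint_{\tau<t}v(\tau)\wedge v(t)\,d\tau\,dt .$$

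A profile is *closed* if $w=0$ and, when $\nu=1$, $v(0)=v(T)=0$.

For $\nu=0$, let $\varphi_1,\dots,\varphi_\sigma$ be the indicators of the pieces. For $\nu=1$, let $\varphi_0,\dots,\varphi_{\sigma+1}$ be the hat functions at the nodes $0,\dots,s$. Put $h=\lfloor\sigma/2\rfloor$ and $h'=\lceil\sigma/2\rceil$. The odd and even parts of a profile about $T/2$ have the form

$$v^{\rm o}=a_0(\varphi_0-\varphi_{\sigma+1})+\sum_{j=1}^ha_j(\varphi_j-\varphi_{\sigma+1-j}),$$

$$v^{\rm e}=\frac\delta2(\varphi_0+\varphi_{\sigma+1})+\sum_{i=1}^{h'}\frac{z_i}2(\varphi_i+\varphi_{\sigma+1-i}).$$

For $\nu=1$, $\delta=v(0)+v(T)$ and $a_0=v(0)-\delta/2$. For $\nu=0$, the terms in $\delta$ and $a_0$ are absent.

Time reversal changes the sign of $A$, so $v^{\rm o}$ and $v^{\rm e}$ each have zero area. With $X(t)=\int_0^tv^{\rm o}$, integration by parts gives $A=\int X\wedge v^{\rm e}$. Hence

$$w=\sum_{i=1}^{h'}z_i+\frac\delta2,\qquad A=\sum_{i=1}^{h'}\mu_i\wedge z_i+\mu_0\wedge\delta,\qquad \mu_i=\int\varphi_iX=\sum_{j=0}^hJ_{ij}a_j , \tag{3}$$

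with constants $J_{ij}$. Let $J$ be the $h'\times h$ block with $i,j\ge1$, and let $\mathbf 1$ be a column of ones.

**Proposition 1.** *If $\sigma$ is even, $J$ is invertible. If $\sigma$ is odd, $[\mathbf 1\ J]$ is invertible. The area of a closed profile is a sum of $\ell$ wedge products of vectors depending linearly on the profile. Conversely, each such sum is the area of a closed profile depending linearly on the $2\ell$ vectors.*

**Proof.** See Appendix A.

The next result merges cells. It is Schwarz's partition of unity argument, adapted to arbitrary sets.

**Proposition 2.** *Let $S\subset\mathbb R^n$ be compact and $P:\mathbb R^N\to\mathbb R^n$ continuous. Suppose that $S=C_1\cup\dots\cup C_c$ and that continuous maps $\psi_i:C_i\to\mathbb R^N$ satisfy $\langle\lambda,P(\psi_i(\lambda))\rangle<0$. Then there are continuous $\theta_i:S\to[0,1]$ and $\tilde\psi_i:S\to\mathbb R^N$ with*

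$$\Big\langle\lambda,\sum_{i=1}^c\theta_i(\lambda)P(\tilde\psi_i(\lambda))\Big\rangle<0\qquad(\lambda\in S).$$

**Proof.** Fix $i$. For each $\lambda\in C_i$ choose an open ball $K_\lambda$ about $\psi_i(\lambda)$ and a radius $\epsilon_\lambda$ such that

- $\langle\lambda',P(z)\rangle<0$ for $\lambda'\in B(\lambda,2\epsilon_\lambda)$ and $z\in K_\lambda$;
- $\psi_i$ maps $C_i\cap B(\lambda,2\epsilon_\lambda)$ into $K_\lambda$.

On $O_i=\bigcup_\lambda B(\lambda,\epsilon_\lambda)$, average the constants $\psi_i(\lambda)$ by a subordinate, locally finite partition of unity. At a given point, let $\lambda$ be the active centre of largest radius. All active centres lie in $B(\lambda,2\epsilon_\lambda)$, so the average lies in $K_\lambda$ and satisfies the strict inequality.

Now take a partition of unity $\theta_i$ on $S$ subordinate to the $O_i$, and extend each average continuously from the support of $\theta_i$. ∎

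Let $Q_N\subset\Lambda^2\mathbb R^N$ be the set of products $e\wedge e'$ of orthonormal pairs. This is the Grassmannian of oriented planes.

**Proposition 3.** *Let $N\ge2$. Suppose that continuous maps $a_j,b_j$ from $Q_N$ into a Euclidean space containing $\mathbb R^N$ satisfy $\langle\lambda,\sum_{j=1}^ra_j\wedge b_j\rangle\ne0$ everywhere. Then $r\ge N-1$.*

**Proof.** The case $N=2$ is immediate. In general, the projections of $a_1(\lambda),\dots,a_r(\lambda)$ on the plane $\lambda$ never vanish together. The sum of $r$ copies of the tautological plane bundle thus has a nowhere zero section. The Euler class $\mathbf e$ of the plane bundle therefore satisfies $\mathbf e^r=0$ [14, §9].

The map $e\wedge e'\mapsto[e+\mathrm ie']$ identifies $Q_N$ with a smooth quadric in $\mathbb{CP}^{N-1}$, and $\pm\mathbf e$ with the hyperplane class. A quadric has degree two, so $\mathbf e^{N-2}\ne0$. ∎

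For a Carnot system, a period takes $y$ to the group product $y\cdot\xi$, where $\xi$ is a polynomial in the profile. If $\nu=0$, put $D=\xi$. If $\nu=1$, put $D=(\xi,v(T)-v^*)$ with $v^*=v(0)$. When $V$ is even in $v$, the choice $v^*=-v(0)$ is also allowed.

**Proposition 4.** *For a Carnot system there are $\gamma>0$ and a local $C^1$ diffeomorphism $\Lambda$, with $\Lambda(0)=0$, such that every decreasing law satisfies*

$$\langle\Lambda(x),D\rangle+\gamma\|D\|^2<0 \tag{4}$$

*for small $x\neq0$. If $\nu=1$ and $V$ is even in $v$, then $v=0$ wherever the second component of $\Lambda$ vanishes.*

**Proof.** Write $V(x^+)=W(x,D)$, so that $W(x,0)=V(x)$, and put $\Lambda(x)=\nabla_DW(x,0)$. At the origin, the Hessian of $W$ in $D$ is that of $V$. So is the derivative of $\Lambda$, up to the reflection $v\mapsto v^*$. By H2, $x^+$ and $D$ are small when $x$ is, and (4) follows from strong convexity in $D$.

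If $V$ is even, the first component of $\Lambda$ is even in $v$ and the second is odd. The last claim follows from injectivity. ∎

## 4 Feedback Design with Few Cells

Let $F$ be the span of the $g_i(0)$, and let $Z=F^\perp\subset\mathbb R^d$. Denote by $\beta(a,b)$ the $Z$-component of $[g(a),g(b)](0)$. The map $\beta$ is also regarded as a linear map on $\Lambda^2\mathbb R^m$.

For $k=2$, the *genus* $r$ of the system is the least number of pairs of continuous maps $a_j,b_j$, from the unit sphere of $Z$ to $\mathbb R^m$, such that

$$\Big\langle\lambda,\sum_{j=1}^r\beta(a_j(\lambda),b_j(\lambda))\Big\rangle<0\quad\text{for all }\lambda. \tag{5}$$

By Proposition 2, this is the Schwarz genus of the projection of $\{(\lambda,a,b):\langle\lambda,\beta(a,b)\rangle<0\}$ onto the sphere. It does not depend on $V$, $T$ or $\nu$.

**Proposition 5.** *If $k=2$, there are vectors $\bar a_1,\dots,\bar a_p$ with $\sum_j\beta(\bar a_j,\mathbb R^m)=Z$. In particular, $r\le p$.*

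**Proof.** The first step is the breadth inequality of group theory, cf. [15]. Choose $a$ so that $\beta(a,\cdot)$ has maximal rank $e$. If $\beta(a,z)=0$, then $\beta(b,z)$ lies in the range of $\beta(a,\cdot)$ for every $b$, since otherwise $\beta(a+\epsilon b,\cdot)$ would have larger rank. Modulo that range, $\beta$ thus factors through the exterior square of a space of dimension $e$. Hence $q-e\le e(e-1)/2$, and so $e\ge p$.

It follows that $q-e<p(p+1)/2$. For $e=p$ this is the preceding inequality, and for $e>p$ it follows from $q<(p+1)(p+2)/2$. Induction on the quotient by the range supplies the other $p-1$ vectors.

For (5), take $a_j=\bar a_j$ and $b_j(\lambda)=-\beta(\bar a_j,\cdot)^{\top}\lambda$. ∎

Write $\hat A$ for the image of $A$ under $a\wedge b\mapsto[g(a),g(b)](0)$. If a profile is $O(\|x\|^{1/2})$ and $w=O(\|x\|)$, the Chen–Fliess expansion gives

$$y(T)=y+g(w)(0)+\hat A+O(\|x\|^{3/2}). \tag{6}$$

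**Proposition 6.** *If $k=2$ and $c\ell\ge r$, there is a satisficing law with $c$ cells, $s$ pieces and square-root gain.*

**Proof.** Divide the terms of (5) into $c$ groups of at most $\ell$, with sums $Z_i(\lambda)$. By compactness, $\min_i\langle\lambda,Z_i(\lambda)\rangle\le-\epsilon$ for some $\epsilon\in(0,1)$.

Regard $Z$ as a subspace of $\mathbb R^n$. Write $\nabla V(x)=G+\rho\lambda$, with $G\perp Z$, $\rho\ge0$ and $\lambda$ a unit vector of $Z$. For $\theta>0$, the $i$-th formula aims at the displacement $\theta(-G+\rho Z_i(\lambda))$.

Multiply the vectors $a_j,b_j$ of group $i$ by $\sqrt{\theta\rho}$, and take the closed profile of Proposition 1. Its area gives the required $Z$-component. Add a profile of size $O(\|x\|)$, linear in its prescribed integral and end values, so that $g(w)(0)+\hat A$ has the required $F$-component and, if $\nu=1$, $v(0)$ and $v(T)$ are as required. This addition changes the area by $O(\|x\|^{3/2})$.

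The resulting control is continuous in $x$, also where $\rho=0$. Use it on the set where $\rho^2\langle\lambda,Z_i(\lambda)\rangle$ is least. There, by (6),

$$V(x^+)-V(x)\le-\theta\epsilon\|\nabla V(x)\|^2+C\theta^2\|x\|^2+o(\|x\|^2),$$

with $C$ independent of $\theta$. Choosing first $\theta$ and then $B$ small gives (2). ∎

For longer brackets, let $L$ be the free nilpotent Lie algebra of step $k$ generated by $\mathbb R^m$. Let $\pi:L\to\mathbb R^d$ be the linear surjection which evaluates brackets of length at most $k$ at the origin. For a tuple $\mathbf a=(a_1,\dots,a_{k-1})$ of vectors in $\mathbb R^m$, define

$$R(\mathbf a)z=e^{\operatorname{ad}a_1}\cdots e^{\operatorname{ad}a_{k-2}}\int_0^1e^{t\operatorname{ad}a_{k-1}}z\,dt,\qquad z\in\mathbb R^m .$$

Its component of bracket length $j$ is denoted by $R_j(\mathbf a)z$.

**Proposition 7.** *There is a family of at most $(k+3)q^{1-1/k}$ tuples $\mathbf a$ such that the ranges of the maps $\pi R(\mathbf a)$ span $\mathbb R^d$.*

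**Proof.** See Appendix B.

**Proposition 8.** *If $s\ge4k^2$ and $cs\ge20k^3q^{1-1/k}$, there is a satisficing law with $c$ cells and $s$ pieces.*

**Proof.** Since $c\lfloor s/(4k^2)\rfloor\ge cs/(8k^2)\ge(k+3)q^{1-1/k}$, the tuples of Proposition 7 can be divided into $c$ groups of at most $s/(4k^2)$.

A *leg* $a$ is the time-one flow of $g(a)$. It takes one piece if $\nu=0$, and two pieces from rest to rest if $\nu=1$. The *excursion* $\mathbf a$ consists of the legs $a_1,\dots,a_{k-1},-a_{k-1},\dots,-a_1$. Its flow is the identity.

Put $\rho=\|x\|^{1/(2k)}$. The control $\bar U_i(x)$ performs the excursions $\tau\rho\mathbf a$, for $\tau=1,\dots,k$ and all $\mathbf a$ in group $i$, and rests during any spare pieces. If $\nu=1$, one initial piece takes the velocity from $v$ to $0$, and two final pieces take it to $-v$ and back to $v$. These three pieces have no net effect. As $4k(k-1)+3\le4k^2$, there is room for all of this, and $\Phi(x,\bar U_i(x))=x$.

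Vary the last outgoing leg of the excursion $\tau\rho\mathbf a$ in a direction $z$. By variation of constants and Taylor's formula, the derivative of $y(T)$ is

$$\sum_{j=1}^k(\tau\rho)^{j-1}\pi R_j(\mathbf a)z+O(\rho^k).$$

Inverting the Vandermonde matrix in $\tau$ isolates each term. Let $z$ run through a basis. One obtains, for each group, finitely many fixed variations $U_\iota$ and integers $1\le j_\iota\le k$ such that

$$\rho^{1-j_\iota}\,\partial_U\Phi(x,\bar U_i(x))U_\iota\longrightarrow\omega_\iota\qquad(x\to0),$$

where the $\omega_\iota$ are the vectors $\pi R_j(\mathbf a)z$. If $\nu=1$, include also the variations of the last piece, with $j_\iota=1$. The vectors $\omega_\iota$ of all groups together span $\mathbb R^n$.

With sums taken over group $i$, set

$$\kappa_i(x)=\bar U_i(x)-\theta\sum_\iota\langle\nabla V(x),\omega_\iota\rangle\rho^{1-j_\iota}U_\iota .$$

The squared norm of the correction is $O(\|x\|^2\rho^{2-2k})=o(\|x\|)$. Thus $\kappa_i$ is continuous, vanishes at $0$, and gives

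$$x^+=x-\theta\sum_\iota\langle\nabla V(x),\omega_\iota\rangle\omega_\iota+o(\|x\|).$$

Use $\kappa_i$ where $\sum_\iota\langle\nabla V(x),\omega_\iota\rangle^2$ is largest. That maximum is at least a positive multiple of $\|x\|^2$, so (2) holds for small $\theta$ and $B$. ∎

## 5 The Trade-off and its Analysis

For $1\le q\le m(m-1)/2$, choose $q$ of the bivectors $e_i\wedge e_j$, including all those with $1\le i<j\le p+1$, and let $Z$ be their span. The *model* $\mathcal M(m,q)$ is the Carnot system on $\mathbb R^m\oplus Z$ whose bracket is the wedge product followed by orthogonal projection on $Z$.

**Theorem 1.** *Let $k=2$. A satisficing law with $c$ cells, $s$ pieces and square-root gain exists if and only if*

$$c\,\Big\lfloor\frac{s-\nu-1}{2}\Big\rfloor\ \ge\ r. \tag{7}$$

*For Carnot systems, (7) is necessary without the gain restriction. Always $r\le p$, and $r=p$ for every model $\mathcal M(m,q)$.*

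**Proof.** Sufficiency and $r\le p$ are Propositions 6 and 5. For the model, the unit sphere of $Z$ contains $Q_{p+1}$, so Proposition 3 gives $r\ge p$.

For necessity, consider a satisficing law. By H2, $x^+=O(\|x\|)$. It follows that $w=O(\|x\|)$. Indeed, for a Carnot system $w$ is the increment of the first layer, while under square-root gain $y(T)=y+g(w)(0)+O(\|x\|)$. The $Z$-component of $x^+-x$ is then $\beta(A)+o(\|x\|)$, by the group law in the first case and by (6) in the second.

Fix a linear projection onto the closed profiles. The profile tends to zero with $x$ and differs from its projection by $O(\|x\|)$. By Proposition 1,

$$A=\sum_{j=1}^\ell a_j\wedge b_j+o(\|x\|),$$

where $a_j,b_j$ are linear in the profile, and hence continuous on each cell.

For a unit vector $\lambda\in Z$, take $x=(\nabla V)^{-1}(\epsilon\lambda)$. Its norm is comparable to $\epsilon$. Convexity and (2) give

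$$\langle\lambda,x^+-x\rangle\le-\eta'\epsilon \tag{8}$$

for a constant $\eta'>0$. For one sufficiently small $\epsilon$, therefore, $\langle\lambda,\sum_{j\le\ell}\beta(a_j,b_j)\rangle<0$ on the whole sphere. Apply Proposition 2 to the preimages of the cells, and absorb the weights into the $a_j$. This gives (5) with $c\ell$ terms. Since $r\ge1$, (7) follows. ∎

**Remark 2.** With drift and the six pieces used in [1], the model needs exactly $\lceil p/2\rceil$ cells, for every $V$ and $T$.

**Remark 3.** The stability theorem of [1] assumes $\|\kappa(x)\|\le C\|x\|$. For the present systems, that bound makes the $Z$-component of $x^+-x$ of size $O(\|x\|^2)$, contrary to (8). This is why only $\kappa(x)\to0$ is required here.

**Theorem 2.** *Let $k\ge2$ and $q\ge1$.*

*(a) Every system has a satisficing law with $c$ cells and $s$ pieces whenever $s\ge4k^2$ and $cs\ge20k^3q^{1-1/k}$.*

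*(b) There is a Carnot system with $q$ constraints and step at most $k$ such that, for either $\nu$ and every $V$ and $T$, each decreasing law has $cs>q^{1-1/k}/7$.*

**Proof.** Part (a) is Proposition 8.

For (b), let $m\ge2$ be least such that $\dim[L,L]\ge q$. Factor out homogeneous basis elements, starting from the top degree, until the derived algebra has dimension $q$. By Witt's formula, the part of degree $k$ of a free Lie algebra on $j\ge2$ generators has dimension at least $j^k/(2k)$. Minimality of $m$ gives

$$m\le1+(2kq)^{1/k}\le1+2q^{1/k}.$$

Write $D=P(v)$, where $P$ is a polynomial in the $(s+\nu)m$ coefficients of the profile. For unit $\lambda\in\mathbb R^n$ and a fixed small $\epsilon$, take $x=\Lambda^{-1}(\epsilon\lambda)$. Then $\langle\lambda,P(v)\rangle<0$ by (4).

After normalization, the sum supplied by Proposition 2 is a map of the sphere homotopic to the antipodal map. It is therefore onto. Hence the polynomial map $(\theta_i,v_i)_{i\le c}\mapsto\sum\theta_iP(v_i)$ is onto $\mathbb R^n$. By Sard's theorem,

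$$q<n\le c\big((s+1)m+1\big)\le cs(2m+1)\le7cs\,q^{1/k}.\qquad∎$$

It remains to see what is gained by giving up the rate in (2) and all restrictions on the controls. In the worst case for $k=2$, nothing is gained when $\sigma$ is odd.

**Theorem 3.** *Let $k=2$ and, if $\nu=1$, let $V$ be even in $v$. A decreasing, locally asymptotically stabilizing law with $c$ cells and $s$ pieces exists whenever*

$$c\,\Big\lfloor\frac\sigma2\Big\rfloor\ \ge\ \begin{cases}p,&\sigma\text{ odd},\\ p+1,&\sigma\text{ even}.\end{cases} \tag{9}$$

*For $\mathcal M(m,q)$, every decreasing law satisfies (9).*

**Proof.** *(1) Sufficiency.* For odd $\sigma$, apply Theorem 1. Let $\sigma$ be even. Since $J$ is invertible and $ch\ge p+1$, there are $c$ odd profiles with $a_0=0$ whose vectors $\mu_1,\dots,\mu_h$ together include $0,\bar a_1,\dots,\bar a_p$.

Multiply these profiles by $\rho=\|x\|^{1/2}$ and, if $\nu=1$, add $v(0)(\varphi_0-\varphi_{\sigma+1})$. Call the resulting controls $\bar U_i(x)$. An odd profile retraces its path and reverses the velocity, so $V(\Phi(x,\bar U_i(x)))=V(x)$.

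For $1\le j\le h$, the variation $z\varphi_j$ changes $y(T)$ at the rate

$$g(z)(0)+\rho[g(\mu_j),g(z)](0)+O(\rho^2).$$

If $\nu=1$, it leaves $v(T)$ fixed. Subtract the rate obtained for $\mu_j=0$ from the others and divide by $\rho$. Proposition 5 then shows that these rates span $\mathbb R^d$ for small $x\ne0$. If $\nu=1$, varying the last node supplies the velocity directions.

By H2, the gradients $G_i(x)$ of $U\mapsto V(\Phi(x,U))$ at $\bar U_i(x)$ therefore do not all vanish. Let $K>0$ bound the Hessian in $U$ near the origin, and use $\bar U_i-G_i/K$ where $\|G_i\|$ is largest. Then $V$ decreases by at least $\max_i\|G_i(x)\|^2/(2K)$. This function is continuous and positive definite, and the controls tend to zero with $x$. Asymptotic stability follows.

*(2) Necessity for odd $\sigma$.* Use Proposition 4 with $v^*=-v(0)$, so that $D=(\xi,\delta)$. For $\nu=0$, omit all terms in $a_0$ and $\delta$ here and below.

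For $\lambda\in Q_{p+1}\subset Z$, take $x=\Lambda^{-1}(\epsilon\lambda)$. The initial velocity is zero, so $a_0=-\delta/2$. Since $[\mathbf 1\ J]$ is invertible, adding suitable multiples of $a_0$ to the $a_j$ gives vectors $a_j'$ with

$$\mu_i=\sum_{j=1}^hJ_{ij}a_j'+\gamma_0a_0\qquad(1\le i\le h')$$

for one constant $\gamma_0$. The vector $\mu_0$ is also a combination of $a_0$ and the $a_j'$. By (3),

$$A=\sum_{j=1}^ha_j'\wedge b_j'-\frac{\gamma_0}2\,\delta\wedge w,$$

with $b_j'$ linear in the profile. For small $\epsilon$, the contribution of the last term to (4) is absorbed by $\gamma\|D\|^2$. Thus $\langle\lambda,\sum a_j'\wedge b_j'\rangle<0$. Propositions 2 and 3 give $ch\ge p$.

*(3) Necessity for even $\sigma$.* Adjoin to $\mathbb R^m$ an orthogonal unit vector $e_0$, and put $\Xi=e_0\wedge w+A$. Since $J$ is invertible, $\mu_0$ is a fixed combination of $a_0,\mu_1,\dots,\mu_h$. Also $a_0\wedge\delta=v(0)\wedge\delta$. So (3) becomes

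$$\Xi-(\gamma_1e_0+\gamma_2v(0))\wedge\delta=\sum_{i=1}^h(e_0+\mu_i)\wedge z_i', \tag{10}$$

with constants $\gamma_1,\gamma_2$ and vectors $z_i'$ linear in the profile.

Let $\lambda$ belong to the Grassmannian $Q_{p+2}$ of the span of $e_0,\dots,e_{p+1}$. Its pairing with the left side of (10) has the form $\langle\Gamma(\lambda,x),D\rangle$. The vector $\Gamma(\lambda,x)$ is affine in $x$, and its $\xi$-component is nonzero.

For small $\epsilon$, the map $x\mapsto\Lambda^{-1}(\epsilon\Gamma(\lambda,x))$ is a contraction of a small ball, uniformly in $\lambda$. Its fixed point is nonzero and continuous in $\lambda$. At that point, (4) says that the right side of (10) pairs negatively with $\lambda$. Propositions 2 and 3 give $ch\ge p+1$. ∎

## 6 The Underactuated Rigid Body

The example of [1] is not of the form $\Sigma_\nu$ and needs its own argument. It reads

$$\begin{aligned}\dot x_1&=(x_5\sin x_3+x_6\cos x_3)\sec x_2,&\dot x_4&=u_1,\\ \dot x_2&=x_5\cos x_3-x_6\sin x_3,&\dot x_5&=u_2,\\ \dot x_3&=x_4+(x_5\sin x_3+x_6\cos x_3)\tan x_2,\qquad&\dot x_6&=ax_4x_5,\end{aligned}$$

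with $a=-1/2$ and $V=\|x\|^2/2$. Time is not rescaled in this section.

**Theorem 4.** *For every $T>0$, this system has a satisficing law if and only if $s\ge4$. The law can then be chosen continuous, with $x^+=o(\|x\|)$.*

**Proof.** Let $Mx+NU$ be the linearization of $\Phi$ at the origin, and put $\chi(x)=x_1-Tx_6/2$. The range of $N$ lies in the coordinates $x_2,\dots,x_5$ and fills them if $s\ge2$. The kernel of $N$ consists of the controls for which $x_4=\psi$ and $x_5=\tilde\psi$ are closed scalar profiles. On this kernel, the quadratic terms of $\Phi(0,U)$ are

$$x_6:\ \ a\int\psi\tilde\psi,\qquad\qquad\chi:\ \ \int\big(\Psi+a(T/2-t)\psi\big)\tilde\psi,\qquad\Psi(t)=\int_0^t\psi. \tag{11}$$

There are none in $x_2,\dots,x_5$.

*Three pieces do not suffice.* For $s=3$, closed profiles are multiples of the one with node values $0,1,-1,0$. Write $U=U_0+U_1$, where $U_0\in\ker N$ has amplitudes $\alpha_1,\alpha_2$ and $U_1$ lies in a fixed complement.

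If $\alpha_1\alpha_2=0$, the body turns about one axis and returns. By analyticity, $\Phi(0,U_0)=\alpha_1\alpha_2(b+o(1))$, where (11) gives $b_6\ne0$ and $\chi(b)=0$. Hence, as $(x,U)\to0$,

$$\Phi(x,U)=Mx+NU_1+\alpha_1\alpha_2b+o\big(\|x\|+\|U_1\|+|\alpha_1\alpha_2|\big).$$

For a satisficing law, this forces $U_1$ and $\alpha_1\alpha_2$ to be $O(\|x\|)$. So $\chi(x^+)=\chi(Mx)+o(\|x\|)$. At $x=\epsilon(1,0,0,0,0,T/2)$,

$$\chi(Mx)=\epsilon(1+T^2/4)=\|\chi\|\,\|x\|.$$

Thus $\|x^+\|\ge(1-o(1))\|x\|$, contrary to (2). For $s\le2$, the same argument applies with $U_0=0$.

*Four pieces suffice.* Let $\psi_1$ and $\psi_2$ have node values $0,1,0,-1,0$ and $0,1,-2,1,0$. Let $\bar U$ produce $x_4=\psi_1$ and $x_5=0$, so that $\Phi(0,\rho\bar U)=0$. For $\psi=\psi_1$ and $\tilde\psi=\psi_1,\psi_2$, the pairs (11) are

$$\Big(a\int\psi_1^2,\ 0\Big)\qquad\text{and}\qquad\Big(0,\ \big(a-\tfrac56\big)(T/4)^2\Big).$$

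They are independent. If the rows $x_1$ and $x_6$ of $N_\rho=\partial_U\Phi(0,\rho\bar U)$ are divided by $\rho$, the matrix therefore tends to a surjective one. The pseudo-inverse $N_\rho^\dagger$ is thus $O(1/\rho)$.

Take $\rho=\|x\|^{1/3}$ and $\kappa(x)=\rho\bar U-N_\rho^\dagger Mx$. This law is continuous, and Taylor's formula gives $x^+=O(\|x\|^{4/3})$. For $s>4$, use the construction on the first four pieces and set the others to zero. ∎

## 7 Conclusions

For nonholonomic systems, a periodic decrease of a prescribed function cannot in general be obtained with both few switchings and few cells. With brackets of length two, the exchange between them is exact, and for satisficing laws with square-root gain it is governed by one topological integer. The worst cases with drift lie within the class treated in [1], so no choice among the solutions of the satisficing problem avoids the limitation.

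For longer brackets the exponent $1-1/k$ is sharp, but a factor of order $k^3$ separates the two bounds. The exact constant is left open, as is the number of cells needed for a prescribed value of $\eta$.

## Appendix A. Proof of Proposition 1

Suppose that $\tau\mathbf 1+Jb=0$, with $\tau=0$ if $\sigma$ is even. It must be shown that $b=0$.

For $\nu=0$, $J_{ij}$ equals $1$, $1/2$ or $0$ according as $j<i$, $j=i$ or $j>i$. For even $\sigma$, $J$ is triangular with nonzero diagonal. For odd $\sigma$, differences of consecutive equations give $b_i+b_{i+1}=0$ for $i<h$, and $b_h=0$.

For $\nu=1$, the cases $s\le2$ are trivial. Otherwise, extend $b$ by $b_0=b_s=0$ and $b_{s-j}=-b_j$. By symmetry,

$$\tau+\sum_jK_{i-j}b_j=0\qquad(1\le i\le s-1).$$

Here $K_{i-j}=\int\varphi_i(t)\int_0^t\varphi_j$ equals $0,\frac1{24},\frac12,\frac{23}{24},1$ for $i-j\le-2$, $=-1$, $=0$, $=1$, $\ge2$, respectively. Differences give

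$$b_{i-1}+11b_i+11b_{i+1}+b_{i+2}=0\qquad(1\le i\le s-2).$$

The numbers $d_i=(-1)^i(b_i+b_{i+1})$, $0\le i<s$, thus satisfy

$$d_{i-1}+d_{i+1}=10d_i,\qquad d_{s-1-i}=(-1)^sd_i .$$

Let $\cosh\vartheta=5$. If $s$ is even, then $d_i=C\cosh\big(\vartheta(i-\frac{s-1}2)\big)$. The sum of the $d_i$ telescopes to zero, so $C=0$. If $s$ is odd, then $d_i=C\sinh\big(\vartheta(i-\frac{s-1}2)\big)$. Now $\tau=0$, and the first equation reads $11d_0=d_1$. Since $|d_1|\le|d_0|$, again $C=0$. In both cases $b=0$.

A closed profile has $a_0=\delta=0$ and $\sum z_i=0$. For odd $\sigma$, (3) gives $A=\sum_{j\le h}a_j\wedge z_j'$ with $z_j'=\sum_iJ_{ij}z_i$. The map $(z_i)\mapsto(w,z_1',\dots,z_h')$ is bijective and $h=\ell$, which proves both remaining claims. For even $\sigma\ge2$, $A=\sum_{i<h}(\mu_i-\mu_h)\wedge z_i$ has $\ell$ terms, and the converse follows from the odd case by resting during the last piece. For $\sigma=0$, the only closed profile is zero. ∎

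## Appendix B. Proof of Proposition 7

The argument is modelled on tangent space arguments for secant varieties. Its main step is the following claim.

*If $\pi':L\to Y$ is a linear surjection and $\dim Y=N\ge1$, then the maximal rank $e$ of $\pi'R(\mathbf a)$ is at least $N^{1/k}/k$.*

The part of $R(\mathbf a)z$ which is linear in each of $a_1,\dots,a_j$, and independent of the other entries, is a positive multiple of

$$\operatorname{ad}a_1\cdots\operatorname{ad}a_j\,z\qquad(0\le j\le k-1). \tag{12}$$

These brackets span $L$, so $e\ge1$.

Put $t=e+k-1\ge k$. For $\mathbf b=(b_1,\dots,b_t)\in(\mathbb R^m)^t$, let $Y(\mathbf b)$ be the image under $\pi'$ of the subalgebra generated by the $b_i$. Then

$$\dim Y(\mathbf b)\le\sum_{j=1}^kt^j/j\le t^k .$$

Let $\mathcal O$ be the set of $\mathbf b$ for which this dimension is maximal and the $e$ vectors $\pi'R(b_1,\dots,b_{k-1})b_j$, $k\le j\le t$, are independent. Each condition defines a nonempty Zariski open set, so $\mathcal O$ is open and nonempty.

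Fix $\mathbf b\in\mathcal O$, and let $E$ be the span of the $b_i$. For $\mathbf a\in E^{k-1}$ near $(b_1,\dots,b_{k-1})$, the $e$ vectors $\pi'R(\mathbf a)b_j$ remain independent. By maximality of $e$ they span the range of $\pi'R(\mathbf a)$, which therefore lies in $Y(\mathbf b)$. Since $R$ is polynomial, this holds for all $\mathbf a\in E^{k-1}$.

Hence $Y(\mathbf b)$ contains the image of (12) for all $a_i\in E$ and all $z\in\mathbb R^m$. By the Jacobi identity, it contains the image of every bracket with at most one entry outside $E$.

The derivative with respect to $\mathbf b$ of a bracket of the $b_i$ is a sum of such brackets. On $\mathcal O$, the derivatives of a local frame of $Y(\mathbf b)$ thus lie in $Y(\mathbf b)$, so this subspace is locally constant. By polynomiality it contains $Y(\mathbf b')$ for every $\mathbf b'$. As $t\ge k$, these spaces together span $Y$. Therefore $N\le t^k\le(ke)^k$, which proves the claim.

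Begin with $\mathbf a=0$, whose range is $F$, of codimension $q$. Apply the claim repeatedly to the quotient of $\mathbb R^d$ by the ranges already obtained. By concavity, each step lowers $N^{1-1/k}$ by at least

$$\Big(1-\frac1k\Big)N^{-1/k}e\ \ge\ \frac{k-1}{k^2}\ \ge\ \frac1{k+2}.$$

At most $1+(k+2)q^{1-1/k}\le(k+3)q^{1-1/k}$ tuples are used. ∎

## References

[1] H. Michalska, M. Torres-Torriti, A geometric approach to feedback stabilization of nonlinear systems with drift, *Systems Control Lett.* 50 (2003); arXiv:2602.15370.

[2] R. W. Brockett, Asymptotic stability and feedback stabilization, in: *Differential Geometric Control Theory*, Birkhäuser, 1983, 181–191.

[3] J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, *Math. Control Signals Systems* 5 (1992) 295–312.

[4] P. Morin, C. Samson, Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics, *ESAIM Control Optim. Calc. Var.* 4 (1999) 1–35.

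[5] A. Zuyev, Exponential stabilization of nonholonomic systems by means of oscillating controls, *SIAM J. Control Optim.* 54 (2016) 1678–1696.

[6] A. Zuyev, V. Grushkovskaya, On stabilization of nonlinear systems with drift by time-varying feedback laws, arXiv:1904.10219.

[7] M. Motta, F. Rampazzo, Lyapunov-like functions involving Lie brackets, arXiv:1608.02712.

[8] A. S. Schwarz, The genus of a fiber space, *Amer. Math. Soc. Transl.* 55 (1966) 49–140.

[9] S. Smale, On the topology of algorithms, I, *J. Complexity* 3 (1987) 81–89.

[10] M. Farber, Instabilities of robot motion, *Topology Appl.* 140 (2004) 245–266.

[11] Y. Baryshnikov, Topological perplexity of feedback stabilization, *J. Appl. Comput. Topol.* 7 (2023).

[12] E. D. Sontag, Control of systems without drift via generic loops, *IEEE Trans. Automat. Control* 40 (1995) 1210–1219.

[13] A. M. Bloch, M. Reyhanoglu, N. H. McClamroch, Control and stabilization of nonholonomic dynamic systems, *IEEE Trans. Automat. Control* 37 (1992) 1746–1757.

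[14] J. Milnor, J. Stasheff, *Characteristic Classes*, Princeton University Press, 1974.

[15] M. R. Vaughan-Lee, Breadth and commutator subgroups of $p$-groups, *J. Algebra* 32 (1974) 278–285.
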